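# Chaotic Support Selection by Small-Step Proximal Gradient Descent for Warm-Started Gaussian $\ell^0$ Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a small step size, proximal gradient descent (PGD) for $\ell^0$ regularized least squares only removes atoms from the support, and it converges on the atoms that remain. We ask whether this final support is stable, and we prove that it is not in a well-conditioned random model. The dictionary is Gaussian, the signal combines $m$ atoms with Laplace coefficients, and $m$ is a fixed fraction, less than one, of the signal dimension. PGD starts on these atoms with a small constant Gaussian error per coordinate. The noise variance and the regularization weight are at most the variance of that error. With probability tending to one, adding a single atom to the initial support changes a constant fraction of the final support. The same holds when the signal is moved along one unused atom by a distance $m^{-1/2+o(1)}$. As a consequence, with noisy signals, an encoder that accurately reproduces the output of PGD needs Lipschitz constant $m^{1-o(1)}$.

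## 1 INTRODUCTION

This paper concerns the sparse approximation problem
$$\min_{\mathbf x\in\mathbb R^n}F(\mathbf x)=g(\mathbf x)+\lambda\|\mathbf x\|_0,\qquad g(\mathbf x)=\tfrac12\|\mathbf y-\mathbf D\mathbf x\|_2^2, \tag{1}$$
where the columns of $\mathbf D\in\mathbb R^{d\times n}$ are called atoms. PGD for (1), also known as iterative hard thresholding, was analyzed by Blumensath and Davies (2008) and Lu (2014). Yang and Yu (2019) showed that the supports of the iterates shrink when the step size is small, and that their step size condition is mild for large Gaussian dictionaries. Their convergence rates, like those of Yang and Li (2023), describe the iterates after the final support $S^*$ has been reached. They also proposed neural encoders to approximate the outputs of their methods.

These results do not say how $S^*$ depends on the input. There are reasons to expect stability. The loss can be strongly convex on the initial support, the threshold vanishes with the step size, and each coordinate is removed at most once. We show that $S^*$ can nevertheless be chaotic on typical inputs.

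The instability of subset selection was pointed out by Breiman (1996), and Chakraborty et al. (2026) bound the sensitivity of a single hard thresholding operation. For the convex elastic net, Auddy et al. (2023) prove that leaving out one observation changes only a vanishing fraction of the active set.

The closest work concerns a different system. Following the two-trajectory approach of Derrida and Pomeau (1986), van Vreeswijk and Sompolinsky (1998) found that the distance between two trajectories of a random binary network grows at a rate proportional to its square root; see also Keup et al. (2021). We take the idea of square-root amplification from these works. They use mean-field calculations for units that make jumps of constant size and do not settle. In our setting the dynamics is a convergent descent method whose jumps vanish. To our knowledge, no macroscopic instability of its limit on random data has been proved before.

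### 1.1 Main Results

Our results hold for the warm-started Gaussian model of Section 2.2, with $m$ initial atoms, a small initial error $\sigma$, $\lambda\le\sigma^2$, and any step size satisfying the support shrinkage condition.

1. One extra initial atom, or a perturbation of $\mathbf y$ of norm $m^{-1/2+o(1)}$ along that atom, changes $\Theta(m)$ elements of $S^*$ with high probability (Theorem 1).
2. With noisy signals and a deterministic step size, an encoder with Lipschitz constant $o(m/\log^{300}m)$ has squared error of order at least $m$ with probability at least $1/2-o(1)$ (Corollary 1).

The cause is the irreversibility of support shrinkage. Some coordinates approach zero and then turn back. Informally, if two runs differ by $Q$ per coordinate, a fraction of order $Q$ of these coordinates is removed in only one run. The dictionary spreads this discrepancy into a difference of order $\sqrt Q$ per coordinate, and the process repeats.

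To make this rigorous, we represent each removal as the hitting of an independent random barrier, and we reveal the barriers for one run after the other. Deferred random thresholds are classical in epidemic models (Sellke, 1983).

### 1.2 Notations

Bold letters denote vectors and matrices. The atoms are $\mathbf D^0,\dots,\mathbf D^{n-1}$, and $\mathbf 1_i$ is the $i$-th unit vector. An index set used as a subscript denotes restriction, padded with zeros when needed. The Euclidean and spectral norms are $\|\cdot\|_2$, and
$$\|\mathbf z\|=\|\mathbf z\|_2/\sqrt m$$
is the **normalized** norm. Absolute values and suprema of vectors are taken coordinatewise. We put $\psi(\beta)=\sqrt{\beta\log(e/\beta)}$. "With high probability" means with probability tending to one as $m\to\infty$.

## 2 ALGORITHM AND MAIN THEOREM

### 2.1 Proximal Gradient Descent

For a step size $s>0$, let $\tau=\sqrt{2\lambda s}$, and let $\mathrm T_\tau$ set to zero every entry of modulus at most $\tau$. The update is
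$$\mathbf x^{(k+1)}=\mathrm T_\tau\big(\mathbf x^{(k)}-s\nabla g(\mathbf x^{(k)})\big). \tag{2}$$

> **Algorithm 1** PGD for problem (1)
>
> **Input:** $\mathbf y$, $\mathbf x^{(0)}$, $\lambda$, $s$.
>
> For $k=0,1,\dots$, compute $\mathbf x^{(k+1)}$ by (2).
>
> **Output:** $\mathbf x^*=\lim_k\mathbf x^{(k)}$ and $S^*=\operatorname{supp}(\mathbf x^*)$.

### 2.2 Random Model and Perturbations

Let $m/d\to\alpha\in(0,1)$ and $n\ge m+1$. Put $S=\{1,\dots,m\}$ and $V=S\cup\{0\}$. The following variables are all independent:

- the entries of $\mathbf D$, which are $\mathcal N(0,1/d)$;
- the coefficients $\theta_i$, $i\in S$, which have density $\frac12e^{-|r|}$;
- the standard Gaussian vectors $\boldsymbol\zeta\in\mathbb R^V$ and $\boldsymbol\varepsilon\in\mathbb R^d$.

Set $\theta_i=0$ outside $S$. For fixed $\sigma>0$ and $\nu\in[0,1]$, the first run of Algorithm 1 has input
$$\mathbf y=\mathbf D\boldsymbol\theta+\sigma\nu\boldsymbol\varepsilon,\qquad \mathbf x^{(0)}=\boldsymbol\theta+\sigma\boldsymbol\zeta_S .$$
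The second run is marked by primes. It has the same $\mathbf D,\lambda,s$ and one of the following inputs.

- **(P1) One extra atom.** $\mathbf y'=\mathbf y$ and $\mathbf x'^{(0)}=\mathbf x^{(0)}+\mathbf 1_0$.
- **(P2) A small change of the signal.** $\mathbf y'=\mathbf y+\rho\mathbf D^0$ and $\mathbf x'^{(0)}=\mathbf x^{(0)}$, where $\rho$ is deterministic and $m^{-1/2}\log^{300}m\le|\rho|\le1$.

Define
$$G^2=2\max_i\|\mathbf D^i\|_2^2\,\max\{F(\mathbf x^{(0)}),F'(\mathbf x'^{(0)})\}.$$
Almost surely, $G$ is a function of $\mathbf D$ and $\boldsymbol\xi=(\boldsymbol\zeta,\boldsymbol\varepsilon)$ alone.

**Assumption 1.** The weight $\lambda\in(0,\sigma^2]$ is deterministic. The step size is a function of $(\mathbf D,\boldsymbol\xi)$, and $0<s\le2\lambda/G^2$ with high probability.

Up to normalization, this is the shrinkage condition of Yang and Yu (2019). It allows their choice $s=\min\{2\lambda/G^2,1/L\}$ with $L=\|\mathbf D\|_2^2$, and it puts no lower bound on $s$.

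**Theorem 1.** (Chaos of the final support) *For every $\alpha\in(0,1)$ there is $\sigma_0>0$ such that the following holds for each fixed $\sigma\in(0,\sigma_0]$. Under Assumption 1 and either (P1) or (P2), with high probability both runs converge, and there are at least $\sigma^5m$ indices at which one limit is zero and the other has modulus at least $\sigma/2$. In particular,*
$$|S^*\,\triangle\,S'^*|\ge\sigma^5m,\qquad \|\mathbf x^*-\mathbf x'^*\|_2^2\ge\sigma^7m/4 .$$

For comparison, $g$ is strongly convex on $\mathbb R^V$ with bounded condition number. With any closed convex penalty, the minimizer over $\mathbb R^V$ is unchanged by (P1) and moves by $O(|\rho|)$ under (P2).

**Corollary 1.** (Lipschitz encoders) *In the setting of Theorem 1, take (P2) with $\rho=m^{-1/2}\log^{300}m$. Suppose $\nu>0$ and $s$ is deterministic. Let $\mathcal E_{\mathbf D}(\mathbf y,\mathbf x^{(0)})$ be a measurable map whose Lipschitz constant in $\mathbf y$ is uniformly $o(m/\log^{300}m)$. Then, with probability at least $1/2-o(1)$,*
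$$\|\mathcal E_{\mathbf D}(\mathbf y,\mathbf x^{(0)})-\mathbf x^*\|_2^2\ge\sigma^7m/25 .$$

## 3 PROOFS

The positive constants $c,C$ depend only on $\alpha$ and may change from line to line. Indexed constants are fixed. We first take $\sigma$ small in terms of $\alpha$, and then take $m$ large.

The **scales** are
$$t_j=4^j\log^{-100}m,\qquad 0\le j\le j_*,$$
where $t_*=t_{j_*}$ is the first such number that is at least $\sigma^{1/20}$. Thus all scales are as small as we wish, and each scale $t$ satisfies $\sigma\ge(t/4)^{20}$. Any fixed negative power of $m$ is negligible compared with any fixed power of $t$.

For a scale $t$, put
$$h=t^{1.05},\qquad \ell=t^{-0.01},\qquad (U,U')=\begin{cases}(4t,3t),&t<t_*,\\(\infty,\infty),&t=t_*.\end{cases}$$
Its **windows** are the intervals $[a-h,a+h]\subseteq[t,2t]$ with centers $a=t+h,t+3h,\dots$. There are at least $t^{-0.05}/3$ of them.

### 3.1 Random Data and Support Shrinkage

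**Lemma A.** (Davidson and Szarek, 2001, Theorem II.13) *Let a $d\times k$ matrix, $k\le d$, have independent $\mathcal N(0,1/d)$ entries. With probability at least $1-2e^{-du^2/2}$, all its singular values are within $\sqrt{k/d}+u$ of $1$.*

**Lemma B.** (Gaussian concentration; Boucheron et al., 2013, Theorem 5.6) *If $\Phi$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, then $\Pr[|\Phi-\mathbb E\Phi|\ge u]\le2e^{-u^2/(2\Lambda^2)}$.*

Put $\mathbf H=\mathbf D_V^\top\mathbf D_V$ and $\mathbf v=\mathbf H\boldsymbol\zeta-\nu\mathbf D_V^\top\boldsymbol\varepsilon$.

**Lemma 1.** (Properties of the random data) *There is $c_0\in(0,1)$ such that, with high probability, the following hold for all $\beta\in(0,1/2]$.*

*(i) The eigenvalues of $\mathbf H$ lie in $[c,C]$, and $H_{00}\ge1/2$.*

*(ii) $\|\mathbf H_{IJ}\|_2\le C\psi(\beta)$ for all disjoint $I,J\subseteq V$ of size at most $\beta m$.*

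*(iii) If $\mathbf w\in\mathbb R^V$ and $\|\mathbf w\|_0\le c_0m$, then $|(\mathbf H\mathbf w)_i|\ge c_0\|\mathbf w\|$ for at least $c_0m$ indices $i\in S$.*

*(iv) $\|\mathbf v\|\le C$ and $|v_0|+|\zeta_0|\le\log m$. For $|J|\le\beta m$,*
$$\|\mathbf v_J\|+\int_0^\infty\|(e^{-r\mathbf H}\mathbf v)_J\|\,dr\le C\psi(\beta).$$

*(v) For every $u>0$, at most $um+m^{2/3}$ indices $i\in S$ have $|x_i^{(0)}|\le u$. The same holds for $\theta_i$.*

**Proof of Lemma 1.** Part (i) follows from Lemma A. For (ii), apply Lemma A to every set of $k$ columns in $V$, with $u=C\psi(k/m)$, and take a union bound over the sets and over $k$. The matrix $\mathbf H_{IJ}$ is a submatrix of $\mathbf H_{KK}-\mathbf I$ for $K=I\cup J$.

For (iii), fix $\mathbf w$ with $\|\mathbf w\|_2=1$ and support $K$, where $|K|\le m/2$. Given $\mathbf D_K$, the entries $(\mathbf H\mathbf w)_i$, $i\in S\setminus K$, are independent $\mathcal N(0,\|\mathbf D_V\mathbf w\|_2^2/d)$. So, for some $c'>0$, the probability that (i) holds and $\sum_{i\in S}|(\mathbf H\mathbf w)_i|<2c'\sqrt m$ is at most $e^{-cm}$.

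The unit vectors with at most $c_0m$ nonzero entries have a net of small constant mesh with at most $\exp(C\psi(c_0)^2m)$ points. For small $c_0$, a union bound and (i) give $\sum_{i\in S}|(\mathbf H\mathbf w)_i|\ge c'\sqrt m$ for all these vectors. Since $\|\mathbf H\mathbf w\|_2\le C$, the Cauchy–Schwarz inequality shows that at least $cm$ of these entries have modulus at least $c'/(2\sqrt m)$. Decreasing $c_0$ gives (iii).

Given $\mathbf D$ satisfying (i), $\mathbf v$ is a linear image of $\boldsymbol\xi$ with operator norm at most $C$. The displayed expression in (iv) therefore has mean at most $C\sqrt{|J|/m}$ and is $C/\sqrt m$-Lipschitz. Lemma B and a union bound prove the display. The other bounds in (iv) also follow from Lemma B.

The variables in (v) are independent across $i$ and have densities at most $1/2$. Apply Hoeffding's inequality at the points $u=j/m$, $1\le j\le m$, and use monotonicity in $u$. ∎

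From now on we work on this event and assume $s\le2\lambda/G^2$. Since $F(\mathbf x^{(0)})\ge\lambda m$,
$$s\le2/m,\qquad \bar\tau:=\tau/\sigma\le2/\sqrt m . \tag{3}$$

The next lemma is the shrinkage argument of Yang and Yu (2019), using smoothness only on $\mathbb R^V$.

**Lemma 2.** (Support shrinkage) *In both runs, $s\|\nabla g(\mathbf x^{(k)})\|_\infty\le\tau$ for all $k$. The supports shrink, no coordinate changes sign, and the iterates converge.*

**Proof of Lemma 2.** Suppose $F(\mathbf x^{(k)})\le F(\mathbf x^{(0)})$ and $\operatorname{supp}(\mathbf x^{(k)})\subseteq V$. Then $\|\nabla g(\mathbf x^{(k)})\|_\infty\le G$ and $sG\le\tau$. Hence zeros stay zero, and no coordinate can cross zero and survive thresholding.

The update minimizes
$$\langle\nabla g(\mathbf x^{(k)}),\mathbf x-\mathbf x^{(k)}\rangle+\tfrac1{2s}\|\mathbf x-\mathbf x^{(k)}\|_2^2+\lambda\|\mathbf x\|_0 .$$
Since $s\|\mathbf H\|_2\le1$, it follows that $F(\mathbf x^{(k+1)})\le F(\mathbf x^{(k)})$. This closes the induction. After the last removal, the iteration is gradient descent on a strongly convex quadratic, so it converges. ∎

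### 3.2 Barrier Representation

Iteration $k$ takes place at time $ks$. Let $\lfloor r\rfloor_s$ be the last iteration time not exceeding $r$. Define
$$\mathbf z(r)=(\mathbf x^{(k)}-\boldsymbol\theta)_V/\sigma\quad\text{for } ks\le r<(k+1)s .$$
For the second run under (P2), replace $\boldsymbol\theta$ here by $\boldsymbol\theta+\rho\mathbf 1_0$. In both runs, $\nabla_Vg/\sigma=\mathbf v+\mathbf H(\mathbf z-\boldsymbol\zeta)$. The vector $\mathbf z(0)-\boldsymbol\zeta$ is supported on $\{0\}$, and its entry has modulus at most $2\log m$.

Define the **free path** and the **linear flow** by
$$\mathbf p(r)=\boldsymbol\zeta-\int_0^r[\mathbf v+\mathbf H(\mathbf z(u)-\boldsymbol\zeta)]\,du,\qquad \bar{\mathbf p}(r)=\boldsymbol\zeta-\int_0^re^{-u\mathbf H}\mathbf v\,du .$$
The free path is linear between iteration times, and each of its coordinates moves by at most $\bar\tau$ per iteration. Moreover,
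$$\mathbf p(r)-\bar{\mathbf p}(r)=-\int_0^r\mathbf H(\mathbf z-\bar{\mathbf p})\,du . \tag{4}$$

For $i\in S$, define the **barrier** $b_i=-\theta_i/\sigma$. Coordinate $i$ is removed at the first time $T_i\in\{s,2s,\dots\}$ with $|p_i(T_i)-b_i|\le\bar\tau$, and
$$z_i(r)=p_i(\lfloor r\rfloor_s)\quad(r<T_i),\qquad z_i(r)=b_i\quad(r\ge T_i). \tag{5}$$
We call $i$ **alive** at time $r$ if it has not been removed by then. Alive at $\infty$ means never removed. We call $i$ **positive** if $b_i<\zeta_i$, that is, if $x_i^{(0)}>0$.

For $r\ge s$, let $R_i(r)$ be the union of the intervals $[p_i(ks)-\bar\tau,p_i(ks)+\bar\tau]$ over $s\le ks\le r$. This union is an interval containing $\zeta_i$, and we write $\underline R_i(r)$ for its left endpoint. Coordinate $i$ is alive at $r$ exactly when $b_i\notin R_i(r)$.

The two runs share the barriers. These are independent of $(\mathbf D,\boldsymbol\xi)$ and are i.i.d., with law $\pi$ of density $\frac\sigma2e^{-\sigma|r|}$.

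**Lemma 3.** (Coordinates removed in only one run) *Fix $(\mathbf D,\boldsymbol\xi)$ satisfying Lemma 1(i) and $s\le2\lambda/G^2$, and fix $s\le r'\le r\le\infty$. Let $I\subseteq S$ be determined by $\mathbf p$ on $[0,r]$. Among the indices of $I$ alive at $r$ in the first run, let $I^\circ$ consist of those alive at $r'$ in the second run, and let $X$ count the positive indices outside $I^\circ$. With probability at least $1-2e^{-\log^2m}$ over the barriers,*
$$\frac12\sum_{i\in I^\circ}\pi\big([\underline R_i'(r'),\underline R_i(r))\big)-\log^2m\ \le\ X\ \le\ 2\sigma\sum_{i\in I}\big(\underline R_i(r)-\underline R_i'(r')\big)_++\log^2m .$$
*An interval with reversed endpoints is empty. The statement also holds with the two runs exchanged.*

**Proof of Lemma 3.** Reveal the indices removed by time $r$ in the first run, together with their barriers. By (5), these data determine $\mathbf p$ on $[0,r]$, and hence determine $I$. A given outcome occurs exactly when every other barrier avoids its resulting interval $R_i(r)$. This is a product condition. The unrevealed barriers therefore remain independent, each with law $\pi$ conditioned to avoid its interval.

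Now execute the second run up to time $r'$, revealing each barrier when it is hit. Before step $k$, the vector $\mathbf p'(ks)$ is known. By the same argument, the unrevealed barriers are independent and conditioned to avoid
$$E_i=R_i(r)\cup R_i'((k-1)s),\qquad\text{where } R_i'(0)=\emptyset .$$
Each $E_i$ is an interval containing $\zeta_i$.

An unrevealed index $i\in I$ is counted at step $k$ exactly when $b_i$ lies in the part $A_{ik}$ of $R_i'(ks)$ to the left of $E_i$. The conditional probability of this event is at least $\pi(A_{ik})$. It is at most $\sigma$ times the length of $A_{ik}$, because the density of $\pi$ is at most $\sigma$ times its distribution function.

Let $X_k$ be the count after $k$ steps, and let $\Lambda_k$ be the sum of these conditional probabilities. Conditional independence shows that $\exp(X_k-2\Lambda_k)$ and $\exp(\Lambda_k/2-X_k)$ are supermartingales starting at $1$. By the maximal inequality for nonnegative supermartingales, with the stated probability,
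$$\Lambda_k/2-\log^2m\le X_k\le2\Lambda_k+\log^2m\quad\text{for all }k .$$
Up to endpoints, the sets $A_{ik}$ are disjoint subsets of $[\underline R_i'(r'),\underline R_i(r))$, and they fill this interval when $i\in I^\circ$. ∎

Put $\mathbf q=\mathbf p'-\mathbf p$, and let $N(r)$ count the indices of $S$ alive at $r$ in exactly one run. Apply the upper bound with $I=S$ and $r'=r$, in both orders. By reflection it also applies to negative indices. A union bound gives, with high probability,
$$N(r)\le Cm\Big\|\sup_{u\le r}|\mathbf q(u)|\Big\|+4\log^2m\quad\text{for all }r\in m^{-2}\mathbb Z\cap[0,1]. \tag{6}$$
For $r<s$ this is trivial, since $N(r)=0$.

### 3.3 Coordinates That Turn Back

**Lemma 4.** (Comparison with the linear flow) *Each run has the following properties.*

*(i) For all $r\ge0$, $\|\mathbf z(r)-\boldsymbol\zeta\|\le C\min\{r,1\}+Cm^{-1/2}\log m$. In particular, $\|\dot{\mathbf p}\|\le C$.*

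*(ii) At most $C\sigma^{2/3}m$ coordinates are ever removed.*

*(iii) Let $t$ be a scale. Let $I\subseteq S$ satisfy $|I|\le hm$ and $|x_i^{(0)}|\ge c_0/8$ for $i\in I$. Then all but $Ct^{0.05}hm$ indices of $I$ are alive at $U$ and satisfy $\sup_{r\le U}|p_i(r)-\bar p_i(r)|\le h^2/10$.*

**Proof of Lemma 4.** Let $\mathbf P_k$ be the projection onto $\operatorname{supp}(\mathbf x^{(k)})$, and put $\boldsymbol\gamma^k=\mathbf P_k\nabla_Vg(\mathbf x^{(k)})/\sigma$. Then
$$\mathbf z((k+1)s)-\mathbf z(ks)=-s\boldsymbol\gamma^k+\mathbf j^k,$$
where $\mathbf j^k$ is supported on the newly removed coordinates and has entries of modulus at most $\bar\tau$.

Let $J(r)$ consist of $0$ and the indices removed by time $r$. By (3), $\sum_k\|\mathbf j^k\|\le2|J(\infty)|/m$. Also,
$$\boldsymbol\gamma^{k+1}=\mathbf P_{k+1}[(\mathbf I-s\mathbf H)\boldsymbol\gamma^k+\mathbf H\mathbf j^k],$$
so $\|\boldsymbol\gamma^{k+1}\|\le(1-cs)\|\boldsymbol\gamma^k\|+C\|\mathbf j^k\|$. Since $\|\boldsymbol\gamma^0\|\le C$,
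$$\sup_k\|\boldsymbol\gamma^k\|+\sum_ks\|\boldsymbol\gamma^k\|+\sum_k\|\mathbf j^k\|\le C. \tag{7}$$

Put $\boldsymbol\kappa(r)=\sum_{(k+1)s\le r}s|\boldsymbol\gamma^k|$. Then $\|\boldsymbol\kappa(r)\|\le C\min\{r,1\}$ and $|z_i(r)-z_i(0)|\le\kappa_i(r)+\bar\tau$. This proves (i).

An index $i\in S$ removed by time $r$ satisfies
$$|x_i^{(0)}|\le\sigma\kappa_i(r)+\tau. \tag{8}$$
For $r\ge t_0$, take $u=(\sigma\min\{r,1\})^{2/3}$. By Chebyshev's inequality, at most $Cum$ indices have $\sigma\kappa_i(r)>u$. Lemma 1(v) then gives $|J(r)|\le Cum$, which proves (ii).

Likewise, (8) shows that at most $C\sigma^2\min\{U,1\}^2m\le Ct^2m$ indices of $I$ are removed by time $U$. Put $J=J(U)$ and discard these indices, so that $I\cap J=\emptyset$. Since $t^{5.3}/h^4=t^{0.05}h$, part (iii) follows from Chebyshev's inequality once we prove
$$\Big\|\sup_{r\le U}|(\mathbf p-\bar{\mathbf p})_I|\Big\|^2\le t^{5.3}. \tag{9}$$
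Write $\boldsymbol\delta=\mathbf z-\bar{\mathbf p}$.

*Case $t<t_*$.* All suprema in this case are over $[0,4t]$. By (i), $\|\boldsymbol\delta\|\le Ct$ there. So (4) gives $\|\sup|\mathbf p-\bar{\mathbf p}|\|\le Ct^2$, and (5) gives $\|\boldsymbol\delta_{V\setminus J}\|\le Ct^2$.

For every $i\in V$ we have $|z_i(r)-z_i(0)|\le\bar\tau+\sup|p_i-\zeta_i|$. Also, $|J|\le t^{2/3}m$ and $\|\sup|(\bar{\mathbf p}-\boldsymbol\zeta)_J|\|\le4t\|\mathbf v_J\|+Ct^2$. Lemma 1(iv) therefore gives $\|\boldsymbol\delta_J\|\le Ct\psi(t^{2/3})$. Using (4) again, with Lemma 1(ii),
$$\|\sup|(\mathbf p-\bar{\mathbf p})_I|\|\le Ct^2\psi(t^{2/3})^2+Ct^3\le Ct^{8/3}\log(1/t)\le t^{2.65}.$$

*Case $t=t_*$.* With $\boldsymbol\delta^k=\boldsymbol\delta(ks)$, we have $\boldsymbol\delta^{k+1}=(\mathbf I-s\mathbf P_k\mathbf H)\boldsymbol\delta^k+\boldsymbol\eta^k$, where
$$\boldsymbol\eta^k=\mathbf j^k+\int_{ks}^{(k+1)s}\big[(\mathbf I-\mathbf P_k)e^{-r\mathbf H}+\mathbf P_k(e^{-r\mathbf H}-e^{-ks\mathbf H})\big]\mathbf v\,dr .$$
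By (ii) and Lemma 1(iv), $\sum_k\|\boldsymbol\eta^k\|\le C\psi(C\sigma^{2/3})+Cs$. Each matrix $\mathbf I-s\mathbf P_k\mathbf H$ is nonexpansive for the norm $\|\mathbf H^{1/2}\cdot\|$. Hence $\sup_k\|\boldsymbol\delta^k\|\le\sigma^{0.32}$.

By (7), $\sum_k\|\boldsymbol\delta^{k+1}-\boldsymbol\delta^k\|\le C$. Telescoping the square of each coordinate gives
$$\big\|\sup_k|\boldsymbol\delta^k|\big\|^2\le\|\boldsymbol\delta^0\|^2+\sum_k\|\boldsymbol\delta^{k+1}-\boldsymbol\delta^k\|\,\|\boldsymbol\delta^{k+1}+\boldsymbol\delta^k\|\le C\sigma^{0.32}.$$
On $I$ we have $\boldsymbol\delta^k=(\mathbf p-\bar{\mathbf p})(ks)$. Each coordinate of either path moves by at most $C/\sqrt m$ per iteration. Since $\sigma^{0.3}\le t_*^6$, (9) follows. ∎

For a window with center $a$, let $\mathcal B_a$ be the set of continuous functions $f:[0,\infty)\to[-C_1,C_1]$ such that
$$f(r)-f(a)\ge\min\{|r-a|,1\}^2\quad\text{whenever }|r-a|\ge h .$$
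Distances to $\mathcal B_a$ are measured in the supremum norm.

**Lemma 5.** (Every sparse vector acts on many turning coordinates) *There are $C_1,c_1>0$ such that the following holds with high probability. For every scale $t$, every window center $a$, and every $\mathbf w\in\mathbb R^V$ with $\|\mathbf w\|_0\le t^7m$, there is $I\subseteq S$ with $c_1hm\le|I|\le hm$ such that, for $i\in I$,*
$$\operatorname{dist}(\bar p_i,\mathcal B_a)<h^2/10,\qquad |x_i^{(0)}|\ge c_0/8,\qquad |(\mathbf H\mathbf w)_i|\ge c_0\|\mathbf w\|/2 .$$

**Proof of Lemma 5.** Fix $\mathbf D$ and $\boldsymbol\theta$ satisfying the parts of Lemma 1 that concern only them. Probabilities below are over $\boldsymbol\xi$. We first show that
$$\Pr[\bar p_i\in\mathcal B_a]\ge ch\quad\text{for each }i\in S. \tag{10}$$

The vector $\mathbf o=(\mathbf H-H_{ii}\mathbf I)\mathbf 1_i$ is orthogonal to $\mathbf 1_i$. By Lemma 1(i), and Lemma 1(iii) applied to $\mathbf 1_i$, we have $c\le\|\mathbf o\|_2\le C$. Decompose $\mathbf v=X\mathbf 1_i+Y\mathbf o+\mathbf v^\perp$ orthogonally. Then
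$$\bar p_i=\zeta_i-Xf_1+Yf_2+f_3,$$
where the functions $f_k$ vanish at $0$ and
$$\dot f_1=(e^{-r\mathbf H})_{ii},\qquad \dot f_2=-(e^{-r\mathbf H}\mathbf o)_i,\qquad \dot f_3=-(e^{-r\mathbf H}\mathbf v^\perp)_i .$$
In particular, $\dot f_2(0)=\dot f_3(0)=0$. The functions $f_1,f_2$ and their first three derivatives are bounded by $C$.

Let $\mu$ be distributed according to the spectral measure of $\mathbf H$ at $\mathbf 1_i$. Then $\dot f_2(r)=-\operatorname{Cov}(e^{-r\mu},\mu)\ge0$. Since $\ddot f_2(0)=\|\mathbf o\|_2^2$, there is a constant $r_0\in(0,1)$ with $\ddot f_2\ge c$ on $[0,r_0]$.

Condition on $(\boldsymbol\varepsilon,\mathbf v^\perp)$. Given $\boldsymbol\varepsilon$, the covariance of $\mathbf v$ is $\mathbf H^2$. So $(X,Y)$ is conditionally Gaussian with covariance between $c\mathbf I$ and $C\mathbf I$. Moreover, $|\zeta_i|\le|Z|+C(|X|+|Y|)$, where
$$Z=(\mathbf H^{-1}(\mathbf v^\perp+\nu\mathbf D_V^\top\boldsymbol\varepsilon))_i .$$

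The conditional means of $X$ and $Y$, the variable $Z$, and $\sup(|f_3|+|\ddot f_3|)$ all have first absolute moment at most $C$. For the supremum, integrate the first and third derivatives of $f_3$, which are centered Gaussian with standard deviation at most $Ce^{-cr}$. By Markov's inequality, all these quantities have modulus at most $C$ with probability at least $1/2$.

On this event, require
$$Y\in[Y_0,Y_0+1],\qquad |\dot{\bar p}_i(a)|\le h,$$
where $Y_0$ is a large constant. We have $\dot f_1(a)\in[1/2,1]$ and $|Y\dot f_2(a)+\dot f_3(a)|\le CY_0t$. So the second requirement places $X$ in an interval of length at least $2h$ inside $[-1,1]$. Both requirements therefore hold with conditional probability at least $ch$.

When they hold, $\ddot{\bar p}_i\ge cY_0-C\ge4$ on $[0,r_0]$. For $r\le r_0$ with $|r-a|\ge h$, this gives
$$\bar p_i(r)-\bar p_i(a)\ge2(r-a)^2-h|r-a|\ge(r-a)^2 .$$
For $r\ge r_0$, the monotonicity of $f_2$ gives
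$$\bar p_i(r)-\bar p_i(a)\ge Y_0(f_2(r_0)-f_2(a))-C\ge1 .$$
Finally, $|\bar p_i|\le C_1$ for a suitable constant. This proves (10).

By homogeneity it suffices to treat $\|\mathbf w\|=1$. Fix such a $\mathbf w$, and let $\Gamma$ consist of the indices $i\in S$ with $|(\mathbf H\mathbf w)_i|\ge c_0$ and $|\theta_i|\ge c_0/4$. By Lemma 1, $|\Gamma|\ge c_0m/2$. Define
$$\Phi(\boldsymbol\xi)=\sum_{i\in\Gamma}\big(1-10h^{-2}\operatorname{dist}(\bar p_i,\mathcal B_a)\big)_+ .$$
By (10), $\mathbb E\Phi\ge chm$. The flow $\bar{\mathbf p}$ is linear in $\boldsymbol\xi$, and $\|\sup_r|\bar{\mathbf p}(r)|\|_2\le C\|\boldsymbol\xi\|_2$. Thus $\Phi$ is $C\sqrt m/h^2$-Lipschitz. By Lemma B, $\Phi\ge chm$ except with probability $2\exp(-ct^{6.3}m)$.

The admissible vectors $\mathbf w$ have a $t^2$-net in $\|\cdot\|$ with at most $\exp(Ct^7\log(1/t)m)$ points. A union bound covers all net points, windows and scales. Passing from a net point to a vector within distance $t^2$ changes at most $Ct^4m$ entries of $\mathbf H\mathbf w$ by more than $c_0/2$.

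Every index contributing to $\Phi$ has $|\zeta_i|\le C_1+1$, and hence $|x_i^{(0)}|\ge c_0/8$. A subset of the remaining contributing indices is the required set $I$. ∎

### 3.4 Amplification of the Discrepancy

Let $\mathbf w(r)$ be obtained from $\mathbf z'(r)-\mathbf z(r)$ by setting to zero the coordinates of $S$ that are alive in both runs. Define
$$\boldsymbol\Omega(r)=\int_0^r\mathbf w(u)\,du,\qquad Q(r)=\|\boldsymbol\Omega(r)\| .$$
For $i\in S$, the entry $w_i$ is nonzero only between the two removal times of $i$. By Lemma 2, each $w_i$, including $w_0$, has a constant sign. Hence $Q$ is nondecreasing, and
$$\|\boldsymbol\Omega(r_2)-\boldsymbol\Omega(r_1)\|^2\le Q(r_2)^2-Q(r_1)^2\qquad(r_1\le r_2). \tag{11}$$
By Lemma 4(i), $\|\mathbf w\|\le C$. In particular, $Q\le1$ on $[0,2t_*]$.

We have $\mathbf q(r)=-\mathbf H\int_0^r(\mathbf z'-\mathbf z)\,du$. On the coordinates alive in both runs, $(\mathbf z'-\mathbf z)(u)=\mathbf q(\lfloor u\rfloor_s)$. For $r\le2t_*$, these facts give
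$$\sup_{u\le r}\|\mathbf q(u)\|\le CQ(r)+Cr\sup_{u\le r}\|\mathbf q(u)\|.$$
So the left side is at most $CQ(r)$, and substituting back yields
$$\Big\|\sup_{u\le r}|\mathbf q(u)+\mathbf H\boldsymbol\Omega(u)|\Big\|\le CrQ(r). \tag{12}$$

The next lemma is the dyadic argument of Rademacher and Menshov.

**Lemma 6.** (Maximal inequality) *Let $K\subseteq V$, $0\le r_1<r_2\le1$ and $\ell\ge1$. Put $\mathbf W(r)=\boldsymbol\Omega_K(r)-\boldsymbol\Omega_K(r_1)$. For every matrix $\mathbf M$,*
$$\Big\|\sup_{r_1\le r\le r_2}|\mathbf M\mathbf W(r)|\Big\|\le C\|\mathbf M\|_2\big(\ell\|\mathbf W(r_2)\|+e^{-2\ell}\big).$$

**Proof of Lemma 6.** Partition $[r_1,r_2]$ dyadically at levels $0,\dots,k$, where $k=\lceil6\ell\rceil$. By constancy of signs, the squared norms of the increments of $\mathbf W$ at one level sum to at most $\|\mathbf W(r_2)\|^2$. So the coordinatewise maximum of the moduli of their images under $\mathbf M$ has norm at most $\|\mathbf M\|_2\|\mathbf W(r_2)\|$.

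Each $\mathbf W(r)$ is a sum of at most one increment per level and an integral over part of a finest interval. Since $\|\mathbf w\|\le C$, these last terms contribute at most
$$\big(2^k(C\|\mathbf M\|_22^{-k})^2\big)^{1/2}\le C\|\mathbf M\|_2e^{-2\ell}.\qquad∎$$

**Lemma 7.** (Creation of lasting discrepancies) *With high probability, the following holds for every scale $t$. Suppose that*
$$Q(t)\ge\max\{e^{-\ell},\ m^{-1}\log^{200}m\}, \tag{13}$$
*and that either $t=t_*$ or $Q(2t)\le t^{30}$. Then, after possibly exchanging the runs, there are a window center $a$ and at least $c\sigma hQ(t)m$ indices that are alive at $U$ in the first run, are not alive at $U'$ in the second run, and satisfy*
$$p_i(r)-b_i\ge\tfrac12\min\{|r-a|,1\}^2\qquad(r\le U,\ |r-a|\ge h). \tag{14}$$

**Proof of Lemma 7.** For each window, let $I_a$ consist of the indices $i\in S$ for which $p_i$ is within $h^2/5$ of a member of $\mathcal B_a$ on $[0,U]$. This set is determined by the first run. With high probability, Lemma 3 holds with $(I,r,r')=(I_a,U,U')$ for all scales and windows, and in both orders of the runs. We also assume (6) and the conclusion of Lemma 5. The rest of the proof is deterministic.

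*Step 1: a window in which $Q$ changes little.* By (13), $\log Q^2$ increases by at most $2\ell$ on $[t,2t]$. So it increases by at most $6t^{0.04}$ on some window $[a-h,a+h]$. Put $\hat Q=Q(a+h)$. By (11),
$$\|\boldsymbol\Omega(a+h)-\boldsymbol\Omega(a-h)\|\le3t^{0.02}\hat Q. \tag{15}$$
Condition (13) also gives $e^{-2\ell}\le t\hat Q$. Hence (12) and Lemma 6 imply
$$\Big\|\sup_{r\le a+h}|\mathbf q(r)|\Big\|\le C\ell\hat Q. \tag{16}$$

*Step 2: the discrepancy is nearly sparse.* We find $K\subseteq V$ such that
$$|K|\le t^7m,\qquad\|\boldsymbol\Omega_{V\setminus K}(a+h)\|\le t\hat Q. \tag{17}$$
If $t=t_*$, take $0$ and all indices ever removed in either run. Then $\boldsymbol\Omega$ vanishes outside $K$, and Lemma 4(ii) bounds $|K|$.

Otherwise, put $\vartheta=t^{-8}\hat Q\le t^{22}$. For $i\in S$, let $A_i$ be the interval of times in $[0,a+h]$ at which $i$ is alive in exactly one run. Let $K$ consist of $0$ and the indices for which $A_i$ has length at least $\vartheta$.

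Each such interval contains at least $\vartheta m^2/2$ points of $m^{-2}\mathbb Z$. By (6), (13) and (16), $N(r)\le C\ell\hat Qm$ at each of the at most $3tm^2$ such points in $[0,a+h]$. Double counting gives
$$|K|\le1+C\ell t^9m\le t^7m.$$

For $i\notin K$, the representation (5) and the Cauchy–Schwarz inequality give, on $A_i$,
$$|w_i|\le\bar\tau+\sup_{r\le a+h}|q_i(r)|+\sqrt\vartheta\Big(\int_0^1(\dot p_i^2+\dot p_i'^2)\,dr\Big)^{1/2}.$$
By (16) and Lemma 4(i),
$$\|\boldsymbol\Omega_{V\setminus K}(a+h)\|\le C\vartheta(\bar\tau+\ell\hat Q+\sqrt\vartheta)\le Ct^3\hat Q.$$
This proves (17).

*Step 3: many turning coordinates are displaced.* Put $\boldsymbol\omega=\boldsymbol\Omega_K(a-h)$. By (15) and (17), $\|\boldsymbol\omega\|\ge\hat Q/2$. Apply Lemma 5 to $\boldsymbol\omega$, and delete $K$ from the resulting set $I$. Then $|I|\ge(c_1h-t^7)m$, and $|(\mathbf H\boldsymbol\omega)_i|\ge c_0\hat Q/4$ on $I$.

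In the window, write
$$\mathbf q+\mathbf H\boldsymbol\omega=(\mathbf q+\mathbf H\boldsymbol\Omega)-\mathbf H\boldsymbol\Omega_{V\setminus K}-\mathbf H(\boldsymbol\Omega_K-\boldsymbol\omega).$$
Bound the first term by (12), and the second by Lemma 6 and (17). For the third, use Lemma 6 with $\mathbf M=\mathbf H_{IK}$, together with (15) and Lemma 1(ii). This gives
$$\Big\|\sup_{|r-a|\le h}|(\mathbf q(r)+\mathbf H\boldsymbol\omega)_I|\Big\|\le C\ell\big(t+\psi(h)t^{0.02}\big)\hat Q\le t^{0.005}\sqrt h\,\hat Q .$$
So for all but $Ct^{0.01}hm$ indices of $I$, the entry $q_i$ has constant sign and modulus at least $c_0\hat Q/8$ throughout the window.

By Lemma 4(iii), all but $Ct^{0.05}hm$ indices of $I$ are alive at $U$ in both runs and belong to the sets $I_a$ of both runs. After possibly exchanging the runs, at least $c_1hm/4$ indices are alive at $U$ in both runs, belong to $I_a$, and satisfy
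$$q_i(r)\le-c_0\hat Q/8\qquad(|r-a|\le h). \tag{18}$$

*Step 4: some barriers lie between the two minima.* Every $i\in I_a$ satisfies
$$p_i(r)-p_i(a)\ge\tfrac12\min\{|r-a|,1\}^2\qquad(r\le U,\ |r-a|\ge h). \tag{19}$$
Since $p_i$ is piecewise linear, its minimum on $[0,U]$ is attained at an iteration time in the window. For the indices in (18), it follows that
$$\underline R_i'(U')\le\underline R_i(U)-c_0\hat Q/8,\qquad|\underline R_i(U)|\le C_1+1 .$$
The interval between these endpoints has $\pi$-measure at least $c\sigma\hat Q$.

Lemma 3 now gives at least $c\sigma h\hat Qm-\log^2m$ positive indices of $I_a$ that are alive at $U$ in the first run and not alive at $U'$ in the second. By (13), $h\hat Qm\ge\log^{95}m$, so the subtracted term is negligible. Each counted index has $p_i(a)>b_i$, because it is positive and alive at $U$. Thus (19) implies (14). ∎

### 3.5 Proofs of the Main Results

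**Proof of Theorem 1.** We first verify (13) at $t_0$, where $e^{-\ell}=1/m$.

Under (P2), $w_0=-\rho/\sigma$. Hence
$$Q(t_0)\ge t_0|\rho|/\sqrt m\ge m^{-1}\log^{200}m .$$

Under (P1), $w_0=z_0'$ starts at $1/\sigma$. By Lemma 1(iv) and Lemma 4(i), $|\dot p_0'(r)|\le C\log m+Cr\sqrt m$. So $p_0'$ moves by $o(1)$ on $[0,m^{-1/3}]$, and $w_0\ge1$ there. Hence $Q(t_0)\ge m^{-5/6}$.

Now let $t<t_*$ be a scale satisfying (13). We claim that
$$Q(4t)\ge t^{30}\sqrt{Q(t)}. \tag{20}$$
If $Q(2t)>t^{30}$, this follows from monotonicity and $Q(t)\le1$. Otherwise apply Lemma 7. For $r\in[3t,4t]$ we have $\lfloor r\rfloor_s-a\ge t$. By (5) and (14), each index given by the lemma satisfies $|w_i(r)|\ge t^2/2$ on this interval. Therefore $|\Omega_i(4t)|\ge t^3/2$, and
$$Q(4t)^2\ge c\sigma ht^6Q(t)\ge t^{30}Q(t).$$
This proves (20).

For small $t$, we have $t^{30}e^{-\ell/2}\ge\exp(-(4t)^{-0.01})$. So (20) and monotonicity show that (13) holds at $4t$. By induction it holds at every scale.

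Iterating (20) gives
$$\log\frac1{Q(t_*)}\le2^{-j_*}\log m+30\sum_{k\ge0}2^{-k}\log\frac{4^{k+1}}{t_*}\le61\log\frac1{t_*}.$$
Here we used $2^{-j_*}=\sqrt{t_0/t_*}$, which makes the first term $o(1)$.

Finally, apply Lemma 7 at $t_*$, where $U=U'=\infty$. It gives at least
$$c\sigma t_*^{62.05}m\ge c\sigma^{4.11}m\ge\sigma^5m$$
indices that are removed in one run and never removed in the other. In the run where such an index survives, $x_i^{(k)}=\sigma(p_i(ks)-b_i)$. By (14), its limit is at least $\sigma/2$. ∎

**Proof of Corollary 1.** Given $(\mathbf D,\boldsymbol\theta,\boldsymbol\zeta)$, the signals $\mathbf y$ and $\mathbf y'$ are Gaussian with covariance $\sigma^2\nu^2\mathbf I$. Their total variation distance is at most $\rho\|\mathbf D^0\|_2/(\sigma\nu)$, which tends to zero in probability. Since $s$ is deterministic, the laws of the encoding errors in the two runs are within $o(1)$ in total variation.

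With high probability, the two encoder outputs differ by $o(\sqrt m)$, while Theorem 1 gives $\|\mathbf x^*-\mathbf x'^*\|_2\ge\sigma^{7/2}\sqrt m/2$. So with high probability at least one of the two errors exceeds $\sigma^{7/2}\sqrt m/5$. Each of them therefore does so with probability at least $1/2-o(1)$. ∎

## 4 CONCLUSION

Support shrinkage makes PGD converge, but it also makes every removal permanent. In the warm-started Gaussian model studied here, this permanence amplifies one extra atom, or a vanishing change of the signal, into a change of a constant fraction of the final support. The result is asymptotic, and the powers of $\sigma$ and $\log m$ are not optimized. It does not cover cold starts, initial supports larger than $d$, or the accelerated methods with support projection.

## References

A. Auddy, H. Zou, K. Rahnama Rad, and A. Maleki. Approximate leave-one-out cross validation for regression with $\ell_1$ regularizers. arXiv:2310.17629, 2023.

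T. Blumensath and M. E. Davies. Iterative thresholding for sparse approximations. *Journal of Fourier Analysis and Applications*, 14:629–654, 2008.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

L. Breiman. Heuristics of instability and stabilization in model selection. *Annals of Statistics*, 24:2350–2383, 1996.

A. Chakraborty, Y. Luo, and R. F. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

B. Derrida and Y. Pomeau. Random networks of automata: a simple annealed approximation. *Europhysics Letters*, 1:45–49, 1986.

C. Keup, T. Kühn, D. Dahmen, and M. Helias. Transient chaotic dimensionality expansion by recurrent networks. *Physical Review X*, 11:021064, 2021.

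Z. Lu. Iterative hard thresholding methods for $l_0$ regularized convex cone programming. *Mathematical Programming*, 147:125–154, 2014.

T. Sellke. On the asymptotic distribution of the size of a stochastic epidemic. *Journal of Applied Probability*, 20:390–394, 1983.

C. van Vreeswijk and H. Sompolinsky. Chaotic balanced state in a model of cortical circuits. *Neural Computation*, 10:1321–1371, 1998.

Y. Yang and P. Li. Projective proximal gradient descent for nonconvex nonsmooth optimization: fast convergence without Kurdyka–Łojasiewicz (KŁ) property. In *ICLR*, 2023.

Y. Yang and J. Yu. Fast proximal gradient descent for a class of non-convex and non-smooth sparse learning problems. In *UAI*, 2019.
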